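# Where do the sensitivities of an energy contract exist?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider energy contracts with bounded polyhedral volume constraints, whose unit costs depend on current spot prices and whose first decision comes after the valuation date. In the Black model, their value is known to be differentiable at almost every parameter. We study the exceptional set.

For a nondegenerate Black model and Lipschitz semialgebraic price formulae, we prove that all optimal policies have, path by path, the same total exposure to each commodity and to cash. Consequently the value is continuously differentiable in the volatilities and correlations at *every* parameter. Its kinks in the forward curve lie on finitely many hyperplanes which do not depend on the volatilities. For piecewise affine formulae in the one factor mean-reverting model, there is no kink at all. For a swing option in the Black model, with constant positive strike and integer volume bounds, we determine the set of kinks exactly.

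**Key-words:** sensitivity, stochastic programming, Danskin theorem, unique continuation, swing option

## 1 Motivation

Consider decision dates $k=1,\dots,K$, all later than the valuation date $0$, and a spot price process $(\xi_k)$ in $(0,\infty)^d$ depending on a parameter $\theta$. Let $\mathcal P\subset(\mathbb R^n)^K$ be a nonempty polytope, and let $\mathcal U$ be the set of adapted processes $u=(u_1,\dots,u_K)$ with values in $\mathcal P$. The management problem is

$$
v(\theta)=\min_{u\in\mathcal U}f(\theta,u),\qquad f(\theta,u)=\mathbb E\Big[\sum_{k=1}^K c_k(\xi_k)\cdot u_k\Big],\tag{1}
$$

where the price formulae $c_k:(0,\infty)^d\to\mathbb R^n$ are Lipschitz. We denote the set of optimal policies by $\mathcal U^*(\theta)$. Swing options, storage, Bermudan options and portfolios of supply contracts have this form. A decision at date $0$ is discussed in Remark 4.8.

Cen, Bonnans and Christel [6] compute the sensitivities of such problems by Danskin's theorem. In the Black model they show that $v$ is differentiable at almost every forward curve and volatility. At the remaining parameters, a single optimal policy gives only a bound on the directional derivatives. Their null set comes from Rademacher's theorem, so one cannot tell whether given market data belong to it. Market data need not be generic either: a daily curve built from monthly quotations has many equal entries. We therefore ask where the exceptional parameters are, and which sensitivities fail there.

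The answer uses a feature of the portfolio in [6] which its theory leaves aside: the price formulae are piecewise affine. More generally, let them be Lipschitz and semialgebraic, and let $F_k^i$ be the forward price of commodity $i$ for date $k$. In the nondegenerate Black model the optimal policy need not be unique, but we show that the $d+1$ random variables

$$
\sum_k F_k^i\,\partial_ic_k(\xi_k)\cdot u_k\quad(1\le i\le d),\qquad \sum_k\big(c_k(\xi_k)-Dc_k(\xi_k)\xi_k\big)\cdot u_k\tag{2}
$$

are almost surely the same for all optimal policies (Theorem 4.4). It follows that the vegas always exist, and that the deltas exist outside a fixed finite union of hyperplanes.

Consider in particular a swing option with constant positive strike and integer volume bounds $1\le L\le U\le K-1$. We prove that its value has a kink if and only if the $L$-th and $(U+1)$-th smallest forward prices coincide (Theorem 5.2). This is a set of codimension $U-L+1$.

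The general results that we know of either hold almost everywhere or assume some form of uniqueness. Terça and Wozabal [12] prove envelope theorems for multistage linear problems, valid almost everywhere. Bartl and Wiesel [3] treat nonparametric perturbations, assuming strong convexity or uniqueness of the optimal stopping time. Lemaire, Pagès and Yeo [9] derive swing deltas in a mean-reverting model from an envelope theorem which assumes the value to be differentiable. Pathwise deltas for storage are given by Secomandi et al. [11].

The use of analyticity to exclude degeneracy on a set of positive measure is classical; see Anderson and Raimondo [1] for an instance in finance. In (1) such degeneracies do occur, and we use analyticity to describe them.

Section 2 reduces (1) to finitely many decisions, and section 3 sets out the price model. Section 4 contains the main theorem and its consequences. Section 5 treats the swing option and gives counterexamples to stronger statements.

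## 2 Reduction to finitely many decisions

Forcier, Gaubert and Leclère [8] showed that the Bellman functions of linear problems with random costs are affine on the cells of a complex which does not depend on the law of the costs. For swing options, the corresponding fact is the bang-bang theorem of Bardou, Bouthemy and Pagès [2]. We need a version of this idea which accounts for every optimal policy.

Write $u_{[k]}=(u_1,\dots,u_k)$ and $\mathcal P_k=\{u_{[k]}:u\in\mathcal P\}$, with $\mathcal P_0$ a point. Let $\pi_k:\mathcal P_k\to\mathcal P_{k-1}$ be the projection. Fix triangulations of the $\mathcal P_k$ for which all the $\pi_k$ are simplicial (appendix A), and let $\mathcal V_k$ be the finite set of vertices in $\mathcal P_k$. We call $w\in\mathcal V_k$ a *child* of $\pi_kw\in\mathcal V_{k-1}$. A *vertex policy* is a policy with values in $\mathcal V_K$.

**Lemma 2.1.** *Every $u\in\mathcal U$ can be written $u=\int_{[0,1]^K}u^\eta\,d\eta$, where $(u^\eta)$ is a jointly measurable family of vertex policies. If $u$ is optimal, then $u^\eta$ is optimal for almost every $\eta$.*

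*Proof.* Let $\beta_k(p,w)$, $w\in\mathcal V_k$, be the barycentric coordinates of $p\in\mathcal P_k$. Since $\pi_k$ is simplicial,

$$
\beta_{k-1}(\pi_kp,a)=\sum_{w\text{ child of }a}\beta_k(p,w).
$$

In particular, every $a\in\mathcal V_{k-1}$ has a child.

Start from the point $w^0$ of $\mathcal P_0$. Use the uniform variable $\eta_k$ to draw a child $w^k$ of $w^{k-1}$ with probabilities $\beta_k(u_{[k]},\cdot)/\beta_{k-1}(u_{[k-1]},w^{k-1})$, taking a fixed child if the denominator vanishes. For each $\eta$, the policy $u^\eta=w^K$ is adapted. For each price path, induction shows that $w^k$ has law $\beta_k(u_{[k]},\cdot)$, so the mean of $w^K$ is $u$.

The last assertion follows from $f(\theta,u)=\int f(\theta,u^\eta)\,d\eta$ and $f(\theta,u^\eta)\ge v(\theta)$. ∎

## 3 Price model

Let $W_1,\dots,W_K$ be independent standard Gaussian vectors of $\mathbb R^r$, generating the filtration. Given invertible matrices $\Gamma_k$, set $X_k=\sum_{l\le k}\Gamma_lW_l$, with covariance $C_k$. For $\lambda\in\mathbb R^r$, define

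$$
\phi_k^\lambda(x)=\exp\big(\lambda\cdot x-\tfrac12\lambda\cdot C_k\lambda\big),\qquad M_k^\lambda=\phi_k^\lambda(X_k).
$$

Each $M^\lambda$ is a martingale. The spot prices are

$$
\xi_k=y_k(X_k),\qquad y_k^i(x)=F_k^i\,\phi_k^{\lambda_k^i}(x),\qquad F_k^i>0.
$$

At each date, the *loadings* $\lambda_k^1,\dots,\lambda_k^d$ are assumed nonzero and distinct. There are two main examples.

- In the *Black model*, $r=d$ and $\lambda_k^i$ is the $i$-th basis vector. The model of [6] has $\Gamma_k\Gamma_k^\top=(\sigma^i\sigma^j\rho_{ij})$, which we require to be positive definite.
- The *one factor mean-reverting model* has forward dynamics $dF_t^T/F_t^T=\sigma e^{-a(T-t)}dB_t$, with $a,\sigma>0$. At dates $0<t_1<\dots<t_K$, it corresponds to $X_k=\sigma\int_0^{t_k}e^{at}dB_t$ and $\lambda_k=e^{-at_k}$.

We work under either of the following assumptions.

**(A)** The model is the Black model, and the $c_k$ are Lipschitz and semialgebraic. The parameter is $\theta=(F,\Gamma)$.

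**(B)** The loadings are general, and each $c_k$ is continuous and affine on the chambers of a finite hyperplane arrangement. The parameter is $\theta=(F,\Gamma,\lambda)$.

Under (A), there are finitely many disjoint connected open sets, covering the orthant up to a null set, on which $c_k$ is analytic [4]. We call them the *cells* of $c_k$. Under (B), the cells are the open chambers.

In both cases, $y_k(x)$ lies in a cell for almost every $x$. Under (A), this is because $y_k$ is a diffeomorphism. Under (B), it follows from two facts that we shall use repeatedly: distinct exponentials are linearly independent, and a nonzero analytic function on a connected open set vanishes only on a null set.

For continuous $g$ with $|g(x)|\le Ce^{C|x|}$, set $P_kg(x)=\mathbb E\,g(x+\Gamma_kW_k)$. This operator preserves the growth condition, and $P_k\phi_k^\lambda=\phi_{k-1}^\lambda$.

**Lemma 3.1.** *The function $P_kg$ extends to an entire function on $\mathbb C^r$. If $P_kg=0$, then $g=0$.*

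*Proof.* Let $p$ be the centred Gaussian density with covariance $\Sigma=\Gamma_k\Gamma_k^\top$. Then

$$
P_kg(x)=e^{-x\cdot\Sigma^{-1}x/2}\int e^{x\cdot\Sigma^{-1}x'}g(x')p(x')\,dx',
$$

which is entire. If it vanishes on $\mathbb R^r$, it vanishes on $i\mathbb R^r$. The Fourier transform of $gp$ is then zero. ∎

## 4 Sensitivity analysis

Throughout this section, (A) or (B) is assumed.

### 4.1 Danskin's theorem

The following lemma is essentially contained in [6, section 4]. We include the proof for our larger model.

**Lemma 4.1.** *The set $\mathcal U^*(\theta)$ is nonempty, $v$ is locally Lipschitz, and*

$$
v'(\theta;h)=\min_{u\in\mathcal U^*(\theta)}D_\theta f(\theta,u)h,\qquad
D_\theta f(\theta,u)h=\mathbb E\sum_{k,i}\big(\partial_ic_k(\xi_k)\cdot u_k\big)\,D_\theta\xi_k^i\,h.\tag{3}
$$

*Suppose that $D_\theta f(\theta,\cdot)h$ is constant on $\mathcal U^*(\theta)$. Then $v$ has a two-sided derivative at $\theta$ along $h$. Moreover, $D_\theta f(\theta^m,u^m)h$ tends to this derivative whenever $\theta^m\to\theta$, $u^m\in\mathcal U$ and $f(\theta^m,u^m)-v(\theta^m)\to0$.*

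*Proof.* For each $\theta$, almost surely $c_k$ is $C^1$ near $\xi_k(\theta)$. Locally in $\theta$, the difference quotients and derivatives of $c_k(\xi_k(\theta))$ are dominated by $\mathrm{Lip}(c_k)\sup|D_\theta\xi_k|$, which is in $L^2$. By dominated convergence, $\theta\mapsto c_k(\xi_k(\theta))$ is $C^1$ with values in $L^2$.

The set $\mathcal U$ is bounded, closed and convex in $L^2$, hence weakly compact. With this topology on $\mathcal U$, both $f$ and $D_\theta f$ are jointly continuous. These are the hypotheses of Danskin's theorem [5, Theorem 4.13], which gives local Lipschitz continuity and (3).

Finally, every weak cluster point of $(u^m)$ belongs to $\mathcal U^*(\theta)$. The convergence follows from the continuity of $D_\theta f$. ∎

### 4.2 The set of optimal policies

Fix $\theta$. Let $\Lambda$ consist of $0$ and all the loadings. We regard $\phi_k=(\phi_k^\lambda)$ and $M_k=(M_k^\lambda)$ as vectors of $\mathbb R^\Lambda$. For $y$ in a cell of $c_k$ and $b\in\mathbb R^n$, define $T_k(y,b)\in\mathbb R^\Lambda$ by

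$$
T_k^{\lambda_k^i}(y,b)=F_k^i\,\partial_ic_k(y)\cdot b,\qquad T_k^0(y,b)=\big(c_k(y)-Dc_k(y)y\big)\cdot b,
$$

the other components being zero. Then

$$
c_k(y_k(x))\cdot b=\langle T_k(y_k(x),b),\phi_k(x)\rangle.\tag{4}
$$

The *exposure* of a policy is the random vector

$$
H(u)=\sum_{k=1}^KT_k(\xi_k,u_k).
$$

In the Black model, its components are the sums (2). By (4) and the martingale property,

$$
f(\theta,u)=\mathbb E\,\langle H(u),M_K\rangle.\tag{5}
$$

Next we write the dynamic programming equations for vertex policies. Set $B_K=0$ and, for $a\in\mathcal V_{k-1}$,

$$
Q_k(a,x)=\min_{w\text{ child of }a}\big\{c_k(y_k(x))\cdot w_k+B_k(w,x)\big\},\qquad B_{k-1}(a,\cdot)=P_kQ_k(a,\cdot).\tag{6}
$$

For a vertex policy $u$, telescoping gives

$$
f(\theta,u)-B_0(w^0,0)=\sum_k\mathbb E\big[c_k(\xi_k)\cdot u_k+B_k(u_{[k]},X_k)-Q_k(u_{[k-1]},X_k)\big].
$$

In view of Lemma 2.1, a vertex policy is therefore optimal for (1) if and only if it attains the minimum in (6) almost surely at each date.

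By Lemma 3.1, each $B_k(w,\cdot)$ is entire. Under (A), it is also a Lipschitz function of $s=(e^{x_1},\dots,e^{x_d})$. Indeed $c_k\circ y_k$ has this property and minima preserve it. So does $P_k$, which in the variable $s$ averages over multiplications by an integrable random vector.

The next lemma is needed only under (A).

**Lemma 4.2.** *Let $g$ be Lipschitz on $(0,\infty)^d$, and suppose that $g(e^{x_1},\dots,e^{x_d})$ extends to an entire function. If $g$ is semialgebraic on some nonempty open box, then $g$ is affine.*

*Proof.* Let $\chi(t)$, $t>0$, be the restriction of some $\partial_ig$ to a line parallel to an axis and meeting the box. It suffices to show that every such $\chi$ is constant. Then $g$ is affine on the box, and everywhere by analyticity.

The function $\chi$ is bounded, and $\psi(\zeta)=\chi(e^\zeta)$ extends to an entire function. Since $\chi$ is semialgebraic on an interval, there is a nonzero polynomial $\Pi$ with $\Pi(e^\zeta,\psi(\zeta))=0$ on an interval, hence on $\mathbb C$.

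All the translates $\psi(\cdot+2\pi im)$, $m\in\mathbb Z$, are roots of the nonzero polynomial $\Pi(e^\zeta,\cdot)$ over the integral domain of entire functions. Two of them must coincide. Hence $\psi(\zeta)=\Psi(e^{\zeta/q})$ for some integer $q\ge1$ and some $\Psi$ holomorphic on $\mathbb C\setminus\{0\}$.

We have $\Pi(\tau^q,\Psi(\tau))=0$. By Cauchy's bound on the roots of a polynomial, $\Psi$ has at most poles at $0$ and $\infty$, so it is a Laurent polynomial. It is bounded on $(0,\infty)$, and is thus constant. ∎

The main step is that a linear relation between two Bellman functions passes to their optimal children.

**Lemma 4.3.** *Let $a,a'\in\mathcal V_{k-1}$ and $z\in\mathbb R^\Lambda$ satisfy $B_{k-1}(a,\cdot)-B_{k-1}(a',\cdot)=\langle z,\phi_{k-1}\rangle$. For almost every $x$, the following holds. If $w$ and $w'$ attain the minima defining $Q_k(a,x)$ and $Q_k(a',x)$, and $b=w_k-w_k'$, then $c_k\cdot b$ is affine on the cell containing $y_k(x)$, and*

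$$
B_k(w,\cdot)-B_k(w',\cdot)=\langle z-T_k(y_k(x),b),\phi_k(\cdot)\rangle\quad\text{on all of }\mathbb R^r.
$$

*Proof.* The operator $P_k$ annihilates $Q_k(a,\cdot)-Q_k(a',\cdot)-\langle z,\phi_k\rangle$. By Lemma 3.1,

$$
Q_k(a,\cdot)-Q_k(a',\cdot)=\langle z,\phi_k\rangle.
$$

Fix children $w,w'$ and a cell $O$. Let $E$ be the set of $x$ such that $y_k(x)\in O$ and $w,w'$ attain the two minima. There are finitely many such sets, so we may discard the null ones and assume that $E$ has positive measure. The function $\Delta=B_k(w,\cdot)-B_k(w',\cdot)$ satisfies

$$
\Delta(x)=\langle z,\phi_k(x)\rangle-c_k(y_k(x))\cdot b,\qquad x\in E.\tag{7}
$$

We claim that $c_k\cdot b$ is affine on $O$. Under (B), this is the assumption. Under (A), express (7) in the variable $y=y_k(x)$, in which $\langle z,\phi_k\rangle$ is affine. Both sides are analytic on the connected set $O$, so they agree throughout $O$. Thus $\Delta\circ y_k^{-1}$ is semialgebraic on a box, and Lemma 4.2 shows that it is affine. The claim follows.

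Consequently $T_k(y,b)$ equals a constant $t$ for $y\in O$. By (4) and (7), $\Delta=\langle z-t,\phi_k\rangle$ on $E$. Both sides are analytic on $\mathbb R^r$, so they agree everywhere. ∎

**Theorem 4.4.** *Assume (A) or (B). For every $\theta$ there is a random vector $H^*$ such that*

$$
\mathcal U^*(\theta)=\{u\in\mathcal U:\ H(u)=H^*\text{ almost surely}\}.
$$

*Proof.* Let $u,u'$ be optimal vertex policies, and set $z_k=-\sum_{l\le k}T_l(\xi_l,u_l-u_l')$. We claim that, almost surely,

$$
B_k(u_{[k]},\cdot)-B_k(u'_{[k]},\cdot)=\langle z_k,\phi_k(\cdot)\rangle\quad\text{on }\mathbb R^r.\tag{8}
$$

Both sides vanish for $k=0$. Assume (8) at date $k-1$. The pair $(a,a')$ in Lemma 4.3 determines $z$, and there are finitely many pairs, so a single null set of points $x$ serves for all of them. Since $X_k$ has a density, the lemma applies almost surely with $x=X_k$, $w=u_{[k]}$ and $w'=u'_{[k]}$. This gives (8) at date $k$.

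At date $K$, the left side of (8) is zero. By linear independence of the exponentials, $z_K=0$, that is, $H(u)=H(u')$.

Let $H^*$ be this common exposure. Since $H(u)$ is linear in $u$ path by path, Lemma 2.1 and Fubini's theorem give $H(u)=H^*$ for every optimal $u$. Conversely, a feasible policy with exposure $H^*$ is optimal by (5). ∎

**Remark 4.5.** For any two optimal policies, define $z_k$ as above. Since $z_0=z_K=0$, summation by parts gives

$$
\sum_kc_k(\xi_k)\cdot(u_k-u_k')=\sum_k\langle z_{k-1},M_k-M_{k-1}\rangle.
$$

In the Black model, the difference between their cash flows is thus replicated exactly by trading futures at the decision dates, although this discrete time market is incomplete.

### 4.3 Existence and convergence of sensitivities

Call $(u^m)\subset\mathcal U$ a *minimizing sequence* at $\theta$ if $f(\theta,u^m)\to v(\theta)$. Any numerical method which returns feasible policies with vanishing optimality gap produces such a sequence.

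**Corollary 4.6.** *Assume (A) or (B). The derivative $D_\Gamma v(\theta)$ exists at every $\theta$ and is continuous in $\theta$. For every minimizing sequence, $D_\Gamma f(\theta,u^m)\to D_\Gamma v(\theta)$.*

*In the Black model, the same holds for the derivative along a proportional shift of the whole forward curve of one commodity.*

*Proof.* Let $\dot M_k$ be the derivative of $M_k$ in a direction $h$ which changes only $\Gamma$. The filtration does not depend on $\Gamma$. Differentiating the martingale identity in $L^2$ therefore shows that $\dot M$ is a martingale, with $\dot M^0=0$. By (3),

$$
D_\theta f(\theta,u)h=\sum_k\mathbb E\langle T_k(\xi_k,u_k),\dot M_k\rangle=\mathbb E\langle H(u),\dot M_K\rangle.
$$

Likewise, a proportional shift of the curve with loading $\lambda$ gives $\mathbb E[H^\lambda(u)M_K^\lambda]$. By Theorem 4.4, both quantities are constant on $\mathcal U^*(\theta)$. Lemma 4.1 gives existence and convergence. Applied with $u^m\in\mathcal U^*(\theta^m)$, it also gives continuity. ∎

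We turn to the individual deltas. Consider the restrictions of the functions $c_k\cdot(w_k-w_k')$, for $w,w'\in\mathcal V_k$, to the cells of $c_k$. Let $A_k^i$ be the finite set of slopes in the variable $y^i$ of those restrictions which are affine. Set $I_\lambda=\{(k,i):\lambda_k^i=\lambda\}$, and let $\mathcal H$ be the union of the hyperplanes

$$
\sum_{(k,i)\in I_\lambda}\alpha_k^iF_k^i=0,\qquad\lambda\in\Lambda\setminus\{0\},\quad 0\ne\alpha\in\prod_{(k,i)\in I_\lambda}A_k^i.\tag{9}
$$

This finite union depends only on $\mathcal P$, on the price formulae, and on which loadings coincide. In the Black model, each hyperplane involves the curve of a single commodity.

**Corollary 4.7.** *Assume (A) or (B).*

*(i) If $F\notin\mathcal H$, each variable $\partial_ic_k(\xi_k)\cdot u_k$ is almost surely the same for all optimal policies. For fixed loadings, $v$ is $C^1$ in $(F,\Gamma)$ on $\{F\notin\mathcal H\}$. On this set, $D_Ff(\theta,u^m)\to D_Fv(\theta)$ for every minimizing sequence.*

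*(ii) Under (B), $v$ is $C^1$ in $(F,\Gamma,\lambda)$ on the open set where all $Kd$ loadings are distinct. In particular, in the one factor mean-reverting model, $v$ is $C^1$ in $(F,\sigma,a)$ everywhere.*

*Proof.* Let $u,u'$ be optimal vertex policies, and set $\alpha_k^i=\partial_ic_k(\xi_k)\cdot(u_k-u_k')$. The induction proving (8), together with the first conclusion of Lemma 4.3, shows that $\alpha_k^i\in A_k^i$ almost surely. Theorem 4.4 gives $\sum_{I_\lambda}\alpha_k^iF_k^i=0$ for each $\lambda\neq0$. If $F\notin\mathcal H$, all the $\alpha_k^i$ vanish.

Lemma 2.1 extends this to all optimal policies. By (3), $D_\theta f(\theta,\cdot)$ is then constant on $\mathcal U^*(\theta)$, and Lemma 4.1 gives (i).

If all loadings are distinct, the hyperplanes (9) have the form $F_k^i=0$ and contain no admissible curve. The same argument gives (ii). ∎

**Remark 4.8.** In [6] a decision $u_0$ is also taken at date $0$, at a known price $\xi_0$. Lemma 2.1, with one more level, gives

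$$
v(\theta)=\min_b\{c_0(\xi_0)\cdot b+v_b(\theta)\}.
$$

Here $b$ ranges over a fixed finite set, and $v_b$ is the value of (1) for the slice $\{u_0=b\}$ of the constraint polytope. Our results apply to each $v_b$. Hence any further kink of $v$ occurs at a parameter where the optimal decision at date $0$ is not unique.

## 5 Applications and counterexamples

### 5.1 Swing option

Take the Black model with $d=n=1$, and write $\xi_k=F_kS_k$. For integers $0\le L\le U\le K$, let

$$
\mathcal P=\Big\{u\in[0,1]^K:\ L\le\sum_ku_k\le U\Big\},\qquad c_k(\xi)=\xi-\kappa_k.
$$

We use the variable $s=S_k$, so that $P_k\psi(s)=\mathbb E\,\psi(sS_k/S_{k-1})$. This operator fixes affine functions. Set $g_k(s)=F_ks-\kappa_k$, $R=U-L$ and $n_k=K-k+R$.

The *residual volume* is $U$ minus the volume already bought. After date $k$, it must lie in $[0,n_k]$. As a function of it, the cost-to-go is convex and vanishes at $0$, with a constant slope $m_k^j(s)$ on each interval $[j-1,j]$. The slopes satisfy

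$$
m_K^j=0,\qquad m_{k-1}^j=P_k\mu_k^j,
$$

where $\mu_k^j(s)$ is the $j$-th smallest of $g_k(s),m_k^1(s),\dots,m_k^{n_k}(s)$. This follows by induction, because minimizing over $u_k\in[0,1]$ inserts $g_k(s)$ into the ordered list of slopes. It is the recursion of the sequential assignment problem of Derman, Lieberman and Ross [7].

Set $m_k^0=-\infty$ and $m_k^{n_k+1}=+\infty$. The *state* is $(k,j)$ when the residual volume just before date $k$ is the integer $j$. The optimal decision there is $u_k=1$ if $g_k<m_k^j$, and $u_k=0$ if $g_k>m_k^j$. It is arbitrary in case of equality.

We call $(k,j)$ a *tie* if $m_k^j\equiv g_k$. In any other state, equality has probability zero by analyticity.

Let $G_k$ be the list of the $n_k$ affine functions $g_{k+1},\dots,g_K,0,\dots,0$. Let $\gamma_k^j(s)$ be the $j$-th smallest of their values at $s$.

**Lemma 5.1.** *Let $1\le j\le n_k$.*

*(i) Let $\ell$ be affine. If $j$ members of $G_k$ are $\le\ell$ on $(0,\infty)$, then $m_k^j\le\ell$. If $n_k-j+1$ members are $\ge\ell$ on $(0,\infty)$, then $m_k^j\ge\ell$.*

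*(ii) We have $m_k^j(s)=\gamma_k^j(s)+o(s)$, both as $s\to0$ and as $s\to\infty$.*

*Proof.* Both assertions are clear for $k=K$. Assume them at date $k$.

(i) The list $g_k,m_k^1,\dots,m_k^{n_k}$ has at least as many members $\le\ell$ as $G_{k-1}$ does. If $G_{k-1}$ has $j$ such members, then $\mu_k^j\le\ell$, and we apply $P_k$. The lower bound is symmetric.

(ii) Order statistics are Lipschitz, so $\mu_k^j=\gamma_{k-1}^j+o(s)$ at both ends. Near a given end, $\gamma_{k-1}^j$ coincides with an affine function $\ell$, and $\mu_k^j-\ell$ is Lipschitz on $(0,\infty)$. It is therefore bounded in absolute value by $Cs$ for the end $0$, and by $C(1+s)$ for the end $\infty$. Dominated convergence gives $P_k(\mu_k^j-\ell)=o(s)$ at that end. ∎

Let $F_{(1)}\le\dots\le F_{(K)}$ be the ordered forward prices.

**Theorem 5.2.** *Consider the swing option above, in the Black model with any nonzero volatilities, and let $\kappa_k=\kappa>0$ for all $k$. The following are equivalent:*

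*(i) $v$ is not differentiable at $(F,\Gamma)$;*

*(ii) the optimal policy is not unique;*

*(iii) $1\le L$, $U\le K-1$ and $F_{(L)}=F_{(U+1)}$.*

*When they hold, let $k$ be the first date with $F_k=F_{(L)}$. The left and right derivatives of $v$ in $F_k$ are then $1$ and $0$.*

*Proof.* Set $N_k^<(p)=\#\{l\ge k:F_l<p\}$ and $N_k^\le(p)=\#\{l\ge k:F_l\le p\}$. For $0\le j\le n_k+1$, we have

$$
m_k^j\le g_k\text{ everywhere}\iff j\le N_{k+1}^\le(F_k),\tag{10}
$$

$$
m_k^j\ge g_k\text{ everywhere}\iff j>R+N_{k+1}^<(F_k).\tag{11}
$$

The cases $j=0$ and $j=n_k+1$ are immediate. In the other cases, the implications from right to left follow from Lemma 5.1(i). If the right side of (10) fails, then $\gamma_k^j\ge g_k+\varepsilon s$ near $0$ for some $\varepsilon>0$, because $\kappa>0$. If the right side of (11) fails, then $\gamma_k^j\le g_k-\varepsilon s$ near $\infty$. Lemma 5.1(ii) gives the converse implications.

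Call a state $(k,j)$ *critical for $p$* if

$$
R+N_k^<(p)<j<N_k^\le(p).
$$

By (10) and (11), $(k,j)$ is a tie exactly when it is critical for $F_k$. The initial state $(1,U)$ is critical for $p$ exactly when $N_1^<(p)<L$ and $N_1^\le(p)>U$. Such a $p$ exists if and only if (iii) holds.

*Suppose that (iii) holds.* Let $p=F_{(L)}$, and let $(k,j)$ be critical for $p$.

- If $F_k<p$, then $j>R+N_{k+1}^\le(F_k)$. So (11) holds and (10) fails, and $u_k=1$ almost surely. The residual volume and both counts decrease by one.
- If $F_k>p$, then $j<N_{k+1}^<(F_k)$. So (10) holds and (11) fails, and $u_k=0$ almost surely. The residual volume and both counts are unchanged.

In both cases the next state is critical for $p$. At the first date $k$ with $F_k=p$, the state is therefore a tie with probability one. Each of $u_k\equiv0$ and $u_k\equiv1$ extends to an optimal policy. Since $\partial f/\partial F_k=\mathbb E[S_ku_k]\in[0,1]$, formula (3) gives the stated one-sided derivatives. This proves (i).

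*Suppose that (iii) fails.* Let $(k,j)$ be a state which is not a tie. Suppose that an optimal policy moves from it, with positive probability, to a state which is critical for some $p$.

- If the decision is $1$, then (10) fails, so $N_{k+1}^\le(F_k)<j\le N_{k+1}^\le(p)$. Hence $F_k<p$.
- If the decision is $0$, then (11) fails, so $R+N_{k+1}^<(p)<j\le R+N_{k+1}^<(F_k)$. Hence $F_k>p$.

In both cases, $(k,j)$ was already critical for $p$. The initial state is not critical for any $p$. By induction, almost surely no critical state is visited, and hence no tie. The optimal policy is unique.

Thus (ii) implies (iii). Finally, (i) implies (ii) by Lemma 4.1. ∎

### 5.2 The test cases of Cen, Bonnans and Christel

The swing option in [6] has dates $0,\dots,49$, with $R=10$ and $\kappa_k=F_k=1+0.2\sin(2\pi k/50)$. Its curve has repeated values and its strike is not constant, but Lemma 5.1(ii) still applies. At a tie $(k,j)$, the number $F_k$ must be both the $j$-th smallest and the $j$-th largest slope in $G_k$.

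For $k\ge1$, the slope $F_k$ occurs in $G_k$ only when $k\le12$ or $26\le k\le37$, and then exactly once. The numbers of smaller and larger slopes are $(34+k,\,24-2k)$ in the first case, and $(84-2k,\,k-26)$ in the second. They are never equal. After either decision $u_0\in\{0,1\}$, the optimal policy is therefore unique, at every volatility.

The gas portfolio in [6] has continuous piecewise affine formulae and a positive definite correlation matrix, so it satisfies (A). Its vegas exist whenever its optimal decision at date $0$ is unique.

### 5.3 Limits of the results

Take the Black model with $d=n=1$, $F_k=1$ and $\Gamma_k=\sigma$, and write $P_\sigma$ for the transition operator. For $\mathcal P=\{0\le u_1=\dots=u_K\le1\}$, we have

$$
v(\sigma)=\mathbb E\min\{0,G(S_1,\sigma)\},\qquad G(\cdot,\sigma)=\sum_kP_\sigma^{k-1}c_k.
$$

The first example shows that the Lipschitz assumption of [6] is not enough for Corollary 4.6.

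**Proposition 5.3.** *For every sequence $(\sigma_m)_{m\ge1}$ in $(0,\infty)$, there is a contract with two dates and Lipschitz formulae whose value is nondifferentiable at every $\sigma_m$.*

*Proof.* Let $c_2(s)=(1-s)^+$. The put price $P_\sigma c_2$ is $1$-Lipschitz, takes values in $[0,1]$, and has a positive derivative in $\sigma$. Set $c_1=-P_{\sigma_m}c_2$ on $[2m,2m+1]$. Extend $c_1$ continuously, by affine functions between these intervals and by a constant on $(0,2]$. Both formulae are Lipschitz and piecewise $C^1$, so the proof of Lemma 4.1 applies.

At $\sigma_m$, both $G$ and $\partial_sG$ vanish on $(2m,2m+1)$. On the event $\{2m<S_1<2m+1\}$, an optimal policy may therefore take either value $0$ or $1$. The two resulting values of $\partial_\sigma f$ differ by the integral of $\partial_\sigma P_\sigma c_2(S_1)>0$ over this event. We conclude by (3). ∎

The second example shows that continuity in Corollary 4.6 cannot be improved to any fixed Hölder exponent.

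**Proposition 5.4.** *For every $\alpha\in(0,1]$ and $\sigma_0>0$, there is a contract with three dates and piecewise affine formulae whose vega is not $\alpha$-Hölder on any neighbourhood of $\sigma_0$.*

*Proof.* Write $P=P_{\sigma_0}$, and let $l\in\{1,2\}$. The $i$-th derivative of $x\mapsto P^lc(e^x)$ at $0$ is $\mathbb E[c(S_l)\,p_i(\ln S_l)]$, where $p_i$ is a polynomial of degree exactly $i$. These linear forms are independent on compactly supported piecewise affine functions $c$. We may thus prescribe any finite Taylor expansion of $P^lc$ at $s=1$.

Take an integer $q\ge2$ with $1/(2q)<\alpha$. Choose $c_3$ with $(P^2c_3)''(1)=-1$, and then $c_2$ with

$$
Pc_2+P^2c_3=(s-1)^{2q}+O(|s-1|^{2q+1}).
$$

Let $c_1(s)=A(|s-1|-\delta)^+$. For $\delta$ small and $A$ large, $G(\cdot,\sigma_0)\ge0$. Thus $v(\sigma_0)=0$ is the maximum of $v$, and $v'(\sigma_0)=0$.

The identity $\partial_\sigma P_\sigma^lc=l\sigma s^2(P_\sigma^lc)''$ gives $\partial_\sigma G(1,\sigma_0)=-\sigma_0$. Hence, for some $\varepsilon>0$ and all small $t>0$, we have $G(s,\sigma_0+t)\le-\sigma_0t/4$ when $|s-1|\le\varepsilon t^{1/(2q)}$. It follows that $v(\sigma_0+t)\le-\varepsilon't^{1+1/(2q)}$ for some $\varepsilon'>0$. This excludes $\alpha$-Hölder continuity of $v'$. ∎

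**Remark 5.5.** The formulae must also depend on current prices only. With $c_1=-a\xi_1$, $0<a<1$, and the path dependent formula $c_2=(\xi_2-\xi_1)^+$, the value is $\min\{0,\mathbb E(S_1-1)^+-a\}$. This function has a kink in $\sigma$.

## A Appendix – Compatible triangulations

The triangulations of section 2 are standard in piecewise linear topology [10, Chapter 2]. We recall their construction.

Let $\mathcal C_K$ be the complex of faces of $\mathcal P$. Going backwards, cut $\mathcal P_{k-1}$ by finitely many hyperplanes to obtain a polytopal complex $\mathcal C_{k-1}$ in which $\pi_k(C)$ is a subcomplex for every $C\in\mathcal C_k$.

Going forwards, suppose that a triangulation $\mathcal T_{k-1}$ refining $\mathcal C_{k-1}$ has been built. The polytopes $C\cap\pi_k^{-1}(\tau)$, for $C\in\mathcal C_k$ and $\tau\in\mathcal T_{k-1}$, form a complex refining $\mathcal C_k$.

Let $p$ be a vertex of this complex. Let $C$ and $\tau$ be the members of $\mathcal C_k$ and $\mathcal T_{k-1}$ containing $p$ and $\pi_kp$ in their relative interiors, so that $C\cap\pi_k^{-1}(\tau)=\{p\}$. Since $\pi_k(C)$ is a subcomplex of $\mathcal T_{k-1}$, it contains $\tau$. Hence $\tau=\{\pi_kp\}$, and vertices project to vertices.

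Triangulating this complex without new vertices gives a triangulation $\mathcal T_k$ for which $\pi_k$ is simplicial.
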